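# SHARP DIMENSION-FREE BOUNDS ON LOWER-LEVEL AND UPPER-LEVEL EVALUATIONS FOR BILEVEL MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent regularized extragradient-type algorithm for bilevel equilibrium problems evaluates the lower-level bifunction $f$ once and the upper-level bifunction $g$ twice per iteration. We determine how many evaluations of each any method needs. The feasible set has diameter at most $D$ and unrestricted dimension. The bifunctions are monotone, closed and convex in the second variable, and of Lipschitz type with constants $L$ and $K$. Their slopes are at most $LD$ and $KD$, and $g$ is $\gamma$-strongly monotone with $\gamma\ge0$. The task is to bring the two dual gaps below $\varepsilon$ and $\delta$.

Put $a=LD^2/\varepsilon$ and $b=\min\{KD^2/\delta,\,K/\gamma\}$. When $a$ and $b$ exceed an absolute constant, the optimal numbers of evaluations of $f$ and $g$ are, up to absolute constant factors,
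$$a\min\{a,b\}\qquad\text{and}\qquad b\big(1+\ln_+(\gamma D^2/\delta)\big).$$
The lower bounds hold for randomized methods and variational inequalities. One deterministic method attains both bounds at once. Only evaluations are counted, and auxiliary convex problems are solved exactly.

**Keywords:** bilevel equilibrium problem, lower bound, oracle complexity, regularization, extragradient method.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f,g:C\times C\to\mathbb R$ vanish on the diagonal. Write $S=Sol(f,C)$ for the set of $z\in C$ such that $f(z,y)\ge0$ for all $y\in C$. We study the bilevel problem

$$\text{Find }\hat x\in S\text{ such that }g(\hat x,z)\ge0\text{ for every }z\in S.\qquad\big(\mathrm{EP}(g,S)\big)$$

Equilibrium problems include variational inequalities and Nash games [1], and $\mathrm{EP}(g,S)$ expresses the selection of one equilibrium among many. The usual approach applies an extragradient method [2] or a proximal flow [3] to $f+\alpha g$ with a small parameter $\alpha$. Ha [4] recently obtained strong convergence, without a rate, for a two-step flow of this kind and for its discretization REA1. That scheme keeps the first argument of $f$ fixed over both proximal steps and updates the first argument of $g$. This unequal treatment raises the question of how far each of the two evaluation counts can be reduced.

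Rates are known for variational inequalities. Following Kaushik and Yousefian [5], Samadi and Yousefian [6] showed that $n$ regularized extragradient iterations give a lower-level gap $O(n^{-p})$ and an upper-level gap $O(n^{-(1-p)})$, for $0<p<1$. They also obtained faster rates for a strongly monotone upper level. See [7] for extensions. A single monotone Lipschitz problem has the optimal gap rate $1/n$ [8, 9], and lower bounds under strong monotonicity are also available [9, 10]. When both levels are convex minimization problems, one-sided accuracy at both levels costs only a logarithmic factor more than solving single-level problems [11]. To our knowledge, it was not known whether the same holds for monotone problems.

We show that it does not. We work on a bounded set, under the Lipschitz-type and slope conditions of Assumption 3.1, with $a$ and $b$ as in the abstract and sufficiently large.

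- The lower level alone costs $O(a)$ evaluations of $f$. In high dimension the bilevel problem requires order $a\min\{a,b\}$, even when $g$ is known completely. For $\gamma=0$, the trade-off of [6] is therefore optimal when $p>1/2$.
- The number of evaluations of $f$ need never exceed $O(a^2)$, however small $\delta$ is, while the number of evaluations of $g$ keeps its single-level order. For $\gamma=0$ this gives the rates $n^{-1/2}$ and $n^{-1}$ together, which improves that trade-off for every $p\le1/2$.

Several tools are borrowed. Hiding a chain by a rotation is standard [9, 12]. Freezing one summand during an inner loop is the sliding technique of [13, 14]. Localization by cuts and averaging by a certificate go back to [15, 16]. The new ingredients are a nonsymmetric coupling that makes the two difficulties multiply, and a use of cuts at two length scales that separates the two counts.

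Section 2 fixes the model and recalls three elementary facts. Section 3 proves the lower bounds and then the matching upper bounds. Section 4 compares them with existing methods.

## 2. PRELIMINARIES

We write $B[x,r]$ for a closed ball, $P_Z$ for the projection onto a closed convex set $Z$, and $\ln_+t=\ln\max\{1,t\}$. A bifunction $h:C\times C\to\mathbb R$ is said to be

(i) *$\gamma$-strongly monotone* if $h(x,y)+h(y,x)\le-\gamma\|x-y\|^2$ for all $x,y\in C$, and *monotone* if this holds with $\gamma=0$;

(ii) *of $L$-Lipschitz type* (LC) if $h(x,y)+h(y,z)\ge h(x,z)-L\|x-y\|\|y-z\|$ for all $x,y,z\in C$.

If $f$ is monotone, then
$$f(y,z)\le0\qquad\forall\,y\in C,\ z\in S.\tag{1}$$

As in [6], accuracy is measured by the dual gaps
$$\mathrm{Gap}_f(x)=\sup_{y\in C}f(y,x),\qquad \mathrm{Gap}_g(x)=\sup_{z\in S}g(z,x).$$
A point $x\in C$ is an *$(\varepsilon,\delta)$-solution* if $\mathrm{Gap}_f(x)\le\varepsilon$ and $\mathrm{Gap}_g(x)\le\delta$. The second requirement is one-sided, since $\mathrm{Gap}_g$ may be negative outside $S$.

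An *evaluation* of $f$ at $x\in C$ returns the whole function $f(x,\cdot)$, and likewise for $g$. For $f(x,y)=\langle F(x),y-x\rangle$, this amounts to computing $F(x)$. A *method* knows $C$, the constants of the problem and the tolerances. It chooses evaluation points adaptively and outputs a point of $C$. All other computations are free.

The first lemma expresses the quadratic growth of a strongly convex function around its minimizer.

**Lemma 2.1.** *Let $\Theta:C\to\mathbb R$ be lower semicontinuous, with $\Theta-\nu\|\cdot\|^2$ convex for some $\nu\ge0$. Let $\Lambda>0$, and let $x^+$ minimize $\Theta+\Lambda\|\cdot-x\|^2$ on $C$. Then, for all $z\in C$,*
$$\Theta(z)+\Lambda\|z-x\|^2\ge\Theta(x^+)+\Lambda\|x^+-x\|^2+(\Lambda+\nu)\|z-x^+\|^2.\tag{2}$$
*In particular, if $\Theta\ge-\Lambda\|\cdot-x\|^2$ on $C$, then*
$$\Theta(z)\ge(\Lambda+\nu)\|z-x^+\|^2-\Lambda\|z-x\|^2.\tag{3}$$

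**Lemma 2.2.** *Let $p_1,\dots,p_m\in B[x,R]$ be the projections of $x$ onto a decreasing sequence of closed convex sets. If $\|p_{j+1}-p_j\|\ge r>0$ for all $j<m$, then $m\le1+R^2/r^2$.*

*Proof.* Sum the projection inequalities $\|p_{j+1}-x\|^2\ge\|p_j-x\|^2+\|p_{j+1}-p_j\|^2$. ■

**Lemma 2.3** ([17]). *If finitely many real convex functions on a nonempty convex set are never all negative at the same point, then some convex combination of them is nonnegative on that set.*

## 3. EVALUATION COMPLEXITY OF THE BILEVEL PROBLEM

**Assumption 3.1.** The constants satisfy $D,L,K>0$ and $0\le\gamma\le K$, and:

(A1) $\operatorname{diam}C\le D$ and $S\ne\emptyset$;

(A2) $f(x,\cdot)$ and $g(x,\cdot)$ are convex and lower semicontinuous for every $x\in C$;

(A3) $f$ is monotone and of $L$-Lipschitz type, and $g$ is $\gamma$-strongly monotone and of $K$-Lipschitz type;

(A4) $|f(x,y)|\le LD\|x-y\|$ and $|g(x,y)|\le KD\|x-y\|$ for all $x,y\in C$.

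If $F$ is monotone and $L$-Lipschitz and has a zero in $C$, then $\langle F(x),y-x\rangle$ meets all the conditions on $f$. Without such a zero, (A4) holds after $L$ is replaced by $\max\{L,\sup_C\|F\|/D\}$.

For $\varepsilon,\delta>0$ we put
$$a=\frac{LD^2}{\varepsilon},\qquad b=\frac{KD^2}{\max\{\delta,\gamma D^2\}},\qquad \hat b=b\Big(1+\ln_+\frac{\gamma D^2}{\delta}\Big),$$
and we assume $a,b\ge1$. These numbers are unchanged when the space and the two bifunctions are rescaled, together with their tolerances. All constants implied by $O(\cdot)$ in this section are absolute.

### 3.1. Lower bounds

For $\omega\ge0$, let $T(s)=\operatorname{sign}(s)\max\{|s|-\omega,0\}$, applied coordinatewise to vectors. This function is nondecreasing and 1-Lipschitz, and it is the identity when $\omega=0$.

Fix integers $1\le N\le m$. Let $\Psi=(\Psi_0,\dots,\Psi_m)$ be an affine map of $\mathbb R\times\mathbb R^m$ into itself such that, for $1\le j\le N$,
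$$y_i=0\ \text{ for all }i\ge j\quad\Longrightarrow\quad\Psi_i(t,y)=0\ \text{ for all }i>j.\tag{4}$$
Given orthonormal vectors $e_0,\dots,e_m\in\mathbb R^d$, define
$$A(x)=x-\sum_{i=0}^m\Psi_i\big(t,T(y)\big)e_i,\qquad t=\langle x,e_0\rangle,\quad y_i=\langle x,e_i\rangle.\tag{5}$$
The vector $e_0$ is fixed and known. The next lemma is the rotation argument of [9, 12] in the form that we need.

**Lemma 3.1.** *Suppose that a method works in the unit ball of $\mathbb R^d$, evaluates $A$ fewer than $N$ times, and receives no other information on $e_1,\dots,e_m$.*

(i) *If $\omega=0$, $d\ge2m+1$ and the method is deterministic, then for some choice of $e_1,\dots,e_m$ its output has $y_i=0$ for all $i\ge N$.*

(ii) *If $\omega>0$, $d\ge m+4m^2/\omega^2$ and the method is randomized, then for some choice of $e_1,\dots,e_m$ its output has $|y_i|<\omega$ for all $i\ge N$ with probability at least $3/4$.*

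*Proof.* We may assume that the queries are $x^1,\dots,x^{N-1}$ and that the output is $x^N$. Consider a simulated run in which the $j$-th answer is computed from (5) with $T(y_i)$ replaced by zero for $i\ge j$. By (4), this answer involves only $x^j$ and $e_0,\dots,e_j$. Thus $x^j$ depends only on $e_0,\dots,e_{j-1}$ and the random seed. If
$$T(\langle x^j,e_i\rangle)=0\qquad(1\le j\le N,\ j\le i\le m),$$
then the simulated run is the true run.

For (i), choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to $x^1,\dots,x^{\min\{j,N\}}$.

For (ii), draw the frame uniformly at random in $e_0^\perp$. Given the seed and $e_0,\dots,e_{j-1}$, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. Markov's inequality gives
$$\mathbb P\big(|\langle x^j,e_i\rangle|\ge\omega\big)\le\frac1{\omega^2(d-m)}\le\frac1{4m^2}.$$
Take a union bound over at most $m^2$ pairs, and then fix a frame by averaging. ■

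We now construct the hard problem. Assume $a,b\ge2^{13}$. By rescaling, take $D=2$, $L=8$ and $K=1$, and let $C$ be the unit ball. Then
$$\varepsilon=32/a,\qquad\delta\le4/b,\qquad\gamma\le1/b.$$
Set
$$\beta=\frac{\min\{a,b\}}a\le1,\qquad\tau=\frac{2^{12}}{\min\{a,b\}}\le\frac12,\qquad N=\Big\lfloor\frac1{2\beta\tau^2}\Big\rfloor=\big\lfloor2^{-25}a\min\{a,b\}\big\rfloor.$$
Put $n=2N$, $m=n+1$ and $q=1-1/(2n)$. Write $s$ for the coordinate $y_{n+1}$, and let
$$\eta=\frac1{\sqrt n}\sum_{i=N+1}^nT(y_i).$$
Let $F$ leave the component orthogonal to $e_0,\dots,e_m$ unchanged, and let its components along these vectors be
$$\begin{cases}F_0=\beta\big(t-2T(s)+\tau\eta\big),\\ F_1=y_1-\dfrac1{2\sqrt n},\\ F_i=y_i-qT(y_{i-1}),\qquad 2\le i\le n,\\ F_{n+1}=s-(1-\beta)T(s)-\beta\tau\eta.\end{cases}\tag{6}$$
This operator has the form (5) with property (4). Define also
$$G(x)=\gamma x+\tfrac12\big(t-\tfrac12\big)e_0,\qquad f(x,x')=\langle F(x),x'-x\rangle,\qquad g(x,x')=\langle G(x),x'-x\rangle.$$

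The upper level asks for a large value of $t$, and the lower level allows this only if $s$ grows too. The coordinate $s$ enters $F_0$, but $t$ does not enter $F_{n+1}$. The direction of $s$ therefore stays hidden until half of the chain $y_1,\dots,y_n$ has been found.

**Lemma 3.2.** *There is $\omega_0>0$, independent of $d$ and of the frame, with the following property. For $0\le\omega\le\omega_0$, the problem above satisfies Assumption 3.1, and no point of $C$ with $|s|\le\omega$ is an $(\varepsilon,\delta)$-solution.*

*Proof.* We first check monotonicity. Let $\Delta$ denote differences between two points, and put $\Delta y=(\Delta y_1,\dots,\Delta y_n)$. The components $F_1,\dots,F_n$ contribute at least $(1-q)\|\Delta y\|^2$ to $\langle\Delta F,\Delta x\rangle$. Write $\Delta T(s)=\vartheta\,\Delta s$ with $\vartheta\in[0,1]$, and put $X=\Delta t-\Delta s$. The components $F_0$ and $F_{n+1}$ contribute
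$$\vartheta\beta X^2+(1-\vartheta)\big(\beta(\Delta t)^2+(\Delta s)^2\big)+\beta\tau X\Delta\eta\ \ge\ \frac\beta2X^2+\beta\tau X\Delta\eta\ \ge\ -\frac{\beta\tau^2}2(\Delta\eta)^2.$$
Since $|\Delta\eta|\le\|\Delta y\|$ and $1-q=1/(4N)\ge\beta\tau^2/2$, the operator $F$ is monotone.

The diagonal part of $F$, the shift, the term $2\beta T(s)$ and the terms in $\eta$ have Lipschitz constants at most $1$, $1$, $2$ and $1$, respectively. Hence $F$ is 5-Lipschitz. The operator $G$ is $\gamma$-strongly monotone and 1-Lipschitz, and it vanishes at $e_0/(2+4\gamma)\in C$.

Let $\omega=0$. Then $F$ has a unique zero $x^*$, which lies in the span of the frame and has coordinates
$$y_i^*=\frac{q^{i-1}}{2\sqrt n}\quad(i\le n),\qquad t^*=s^*=\tau\eta^*.$$
As $1/2\le q^{i-1}\le1$, we have $\sum_{i\le n}(y_i^*)^2\le1/4$ and $1/8\le\eta^*\le1/4$. Consequently $\tau/8\le t^*\le1/8$. Both $x^*$ and $w=x^*-\frac14(e_0+e_{n+1})$ lie in the interior of $C$. In particular, $x^*\in S$ and Assumption 3.1 holds.

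Take $x\in C$ with $s=0$. From $F(w)=\frac\beta4(e_0-e_{n+1})$ we get
$$\mathrm{Gap}_f(x)\ge\langle F(w),x-w\rangle=\beta t/4.\tag{7}$$
If $t\ge\tau/16$, the right-hand side is at least $\beta\tau/64=2\varepsilon$. If $t<\tau/16$, then
$$\mathrm{Gap}_g(x)\ge\gamma\langle x^*,x-x^*\rangle+\tfrac12\big(\tfrac12-t^*\big)(t^*-t)\ge-2\gamma+\frac{3\tau}{256}\ge\frac{46}b>2\delta.\tag{8}$$

Now let $\omega\downarrow0$. Since $|T(v)-v|\le\omega$, the operator $F$ converges uniformly to its affine version. Solving (6) in the order $y_1,\dots,y_n,s,t$ shows that it has a zero which converges to $x^*$. For small $\omega$ this zero lies in $C$, so Assumption 3.1 still holds. Use the same $w$ in (7) and the perturbed zero in (8). Both bounds change by $o(1)$, uniformly over $x\in C$ with $|s|\le\omega$, and independently of $d$ and of the frame. ■

**Theorem 3.1.** *Let $a,b\ge2^{13}$. Let $C$ be a ball of diameter $D$ in $\mathbb R^d$, where $d$ is sufficiently large in terms of the constants and tolerances. Suppose that a possibly randomized method satisfies one of the following conditions:*

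(i) *it always makes fewer than $\lfloor2^{-25}a\min\{a,b\}\rfloor$ evaluations of $f$;*

(ii) *it always makes fewer than $\lfloor2^{-11}\hat b\rfloor$ evaluations of $g$.*

*Then, on some bilevel variational inequality satisfying Assumption 3.1, it fails to return an $(\varepsilon,\delta)$-solution with probability at least $3/4$. This holds even if the other bifunction is known completely. For a deterministic method, both operators may be taken affine.*

*Proof.* (i) The operator $G$ does not involve $e_1,\dots,e_m$. Apply Lemmas 3.1 and 3.2, with $\omega=0$ for a deterministic method and $\omega=\omega_0$ for a randomized one.

(ii) This is the familiar single-level bound (cf. [9, 10]), and we include a proof for the present model. Normalize $D=2$ and $K=1$, and take $f=0$, so that $S=C$. Put $q=1-512/b$ and $N=\lfloor2^{-11}\hat b\rfloor$. Let $g(x,x')=\langle G(x),x'-x\rangle$ with $G=A/2$, where $A$ is given by (5) with
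$$\Psi_0=0,\qquad\Psi_1=\tfrac12\sqrt{1-q^2},\qquad\Psi_i=qy_{i-1}\quad(2\le i\le m).$$
The operator $G$ is 1-Lipschitz and strongly monotone with modulus $256/b\ge\gamma$. Its zero $x^*$ has norm at most $1/2$. Testing the gap at $(x+x^*)/2$ gives
$$\mathrm{Gap}_g(x)\ge\frac{64}b\|x-x^*\|^2.$$

For $\omega=0$ and $m$ large, $\sum_{i>N}(y_i^*)^2=\frac14(q^{2N}-q^{2m})\ge\frac15q^{2N}$. Moreover $q\ge e^{-1024/b}$, so
$$q^{2N}\ge e^{-\hat b/b}=\frac{b\delta}{4e}.$$
Every $x\in C$ with $y_i=0$ for $i\ge N$ therefore has $\mathrm{Gap}_g(x)\ge\frac{16}{5e}\delta>\delta$. For small $\omega>0$, the strict inequality persists when $|y_i|\le\omega$ for $i\ge N$, because $x^*$ depends continuously on $\omega$. Lemma 3.1 completes the proof. ■

### 3.2. A regularized extragradient method with frozen upper level

For $u\in C$, put $g_u(z)=g(u,z)+\gamma\|z-u\|^2$. We call a pair $(u,\Phi)$ *admissible* if $u\in C$, the function $\Phi:C\to\mathbb R$ is lower semicontinuous, $\Phi-\gamma\|\cdot\|^2$ is convex, and
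$$\mathrm{Gap}_f(u)\le\varepsilon,\qquad g(z,u)\le-\Phi(z)\quad\forall\,z\in C.\tag{9}$$
The pair $(u,g_u)$ is admissible whenever $\mathrm{Gap}_f(u)\le\varepsilon$. By (A2), convex combinations of admissible pairs are admissible. Throughout this subsection, $\Lambda=5K/2$.

**Lemma 3.3.** *Let Assumption 3.1 hold, let $x\in C$, let $n\ge1$ be an integer, and put $\alpha=L/(nK)$. With $2n$ evaluations of $f$ and one of $g$, one can construct $u\in C$ and a convex lower semicontinuous function $\varphi$ such that $\varphi\le0$ on $S$ and*
$$\frac{\varphi(z)}\alpha+g(u,z)\ge-\Lambda\|z-x\|^2\quad\forall\,z\in C,\qquad\mathrm{Gap}_f(u)\le\frac{4LD^2}n.\tag{10}$$

*Proof.* Let $\chi=g(x,\cdot)+\frac{3K}2\|\cdot-x\|^2$ and $w^1=x$. For $i=1,\dots,n$, compute
$$\begin{cases}y^i=\operatorname{argmin}_C\big\{f(w^i,\cdot)+\alpha\chi+\frac L2\|\cdot-w^i\|^2\big\},\\ w^{i+1}=\operatorname{argmin}_C\big\{f(y^i,\cdot)+\alpha\chi+\frac L2\|\cdot-w^i\|^2\big\}.\end{cases}$$
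Set $u=\frac1n\sum_iy^i$ and $\varphi=\frac1n\sum_if(y^i,\cdot)$. By (1), $\varphi\le0$ on $S$.

Let $\Theta_i(z)=f(y^i,z)+\alpha\big(\chi(z)-\chi(y^i)\big)$. Inequality (2) for $y^i$ and the (LC) of $f$ give
$$\Theta_i(z)\ge\frac L2\big(\|y^i-w^i\|-\|z-y^i\|\big)^2-\frac L2\|z-w^i\|^2\ge-\frac L2\|z-w^i\|^2.$$
Hence (3) yields $\Theta_i(z)\ge\frac L2\big(\|z-w^{i+1}\|^2-\|z-w^i\|^2\big)$. Average over $i$, use the convexity of $\chi$, and divide by $\alpha$. The result is
$$\frac{\varphi(z)}\alpha+g(x,z)-g(x,u)\ge\frac{3K}2\|u-x\|^2-2K\|z-x\|^2.$$
The (LC) of $g$, with $\|u-z\|\le\|u-x\|+\|z-x\|$, gives
$$g(u,z)\ge g(x,z)-g(x,u)-\frac{3K}2\|u-x\|^2-\frac K2\|z-x\|^2.$$
Combining these inequalities proves the first part of (10). Finally, convexity, monotonicity and (A4) imply
$$f(z,u)\le-\varphi(z)\le\alpha(K+\Lambda)D^2\le4LD^2/n.\qquad■$$

**Theorem 3.2.** *Let Assumption 3.1 hold and let $a,b\ge1$. With $O(ab+\hat b)$ evaluations of $f$ and $O(\hat b)$ evaluations of $g$, one can construct an admissible pair $(\bar u,\Phi)$ and a closed convex set $S'$ such that $S\subset S'\subset C$ and $\Phi>-\delta$ on $S'$. In particular, $\bar u$ is an $(\varepsilon,\delta)$-solution.*

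*Proof.* Put $\varrho=1+\gamma/\Lambda\in[1,7/5]$. Let $N$ be the least integer for which $P=\sum_{k=1}^N\varrho^{k-1}$ exceeds $\Lambda D^2/\delta$. Define
$$\theta_k=\frac{\varrho^{k-1}}P,\qquad Q=\sum_{k=1}^N\sqrt{\theta_k},\qquad n_k=\big\lceil4aQ\sqrt{\theta_k}\big\rceil.$$
Start from any $x^1\in C$. At step $k$, apply Lemma 3.3 to $x^k$ and $n_k$, obtaining $\alpha_k$, $u^k$ and $\varphi_k$. Then evaluate $g$ at $u^k$ and set
$$x^{k+1}=\operatorname{argmin}_C\big\{\varphi_k/\alpha_k+g_{u^k}+\Lambda\|\cdot-x^k\|^2\big\}.$$
By (10), and by (3) with $\nu=\gamma$,
$$\varphi_k(z)/\alpha_k+g_{u^k}(z)\ge\Lambda\big(\varrho\|z-x^{k+1}\|^2-\|z-x^k\|^2\big).\tag{11}$$

Let $\bar u=\sum_k\theta_ku^k$, $\Phi=\sum_k\theta_kg_{u^k}$ and $S'=\{z\in C:\varphi_k(z)\le0\ \forall k\}$. Multiplying (11) by $\theta_k$ and summing gives $\Phi\ge-\Lambda D^2/P>-\delta$ on $S'$. Convexity gives $g(z,\bar u)\le-\Phi(z)$ and
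$$\mathrm{Gap}_f(\bar u)\le4LD^2\sum_k\frac{\theta_k}{n_k}\le\frac{LD^2}a=\varepsilon.$$

The construction uses $2N$ evaluations of $g$ and $2\sum_kn_k\le2N+8aQ^2$ evaluations of $f$. We always have $Q^2\le N\le1+\Lambda D^2/\delta$. If $\gamma>0$, summing the geometric series also gives
$$N\le1+\frac{5K}\gamma\ln\Big(1+\frac{\gamma D^2}\delta\Big),\qquad Q^2\le\frac{\sqrt\varrho+1}{\sqrt\varrho-1}\le\frac{13K}\gamma.$$
Therefore $N=O(\hat b)$ and $Q^2=O(b)$. ■

### 3.3. A cutting method and the matching upper bound

When $b>a$, Theorem 3.2 uses too many evaluations of $f$. We save evaluations by treating a whole ball at a time. Put
$$\ell=\frac{\varepsilon}{19LD}=\frac D{19a}.$$
To *test* a point $c\in C$, compute $y=\operatorname{argmin}_C\{f(c,\cdot)+L\|\cdot-c\|^2\}$ and evaluate $f$ at $y$. This costs two evaluations. The point *passes* if $\|c-y\|\le3\ell$, and *fails* otherwise.

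**Lemma 3.4.** *Let Assumption 3.1 hold. If $c$ passes, then $\mathrm{Gap}_f\le\varepsilon$ on $C\cap B[c,2\ell]$. If $c$ fails, then the set $\{z\in C:f(y,z)\le0\}$ contains $S$ and is disjoint from $B[c,\ell]$.*

*Proof.* Put $\rho=\|c-y\|$. By (2) and (LC),
$$f(y,z)\ge2L\langle c-y,z-y\rangle-L\rho\|z-y\|\qquad\forall\,z\in C.$$
If $\rho>3\ell$ and $\|z-c\|\le\ell$, the right-hand side is at least $L\rho(\rho-3\ell)>0$. Together with (1), this proves the second claim.

If $\rho\le3\ell$, then $f(z,y)\le-f(y,z)\le9LD\ell$ for all $z\in C$. For $u\in C\cap B[c,2\ell]$ we have $\|u-y\|\le5\ell$. Thus (LC) and (A4) give
$$f(z,u)\le f(z,y)+f(y,u)+LD\|u-y\|\le19LD\ell=\varepsilon.\qquad■$$

The method stores a closed convex set $S'$ with $S\subset S'\subset C$, a finite list of admissible pairs, and all tested points. The set only shrinks and the lists only grow. For $\sigma\ge0$, the current data define the closed convex set
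$$Z(\sigma)=\{z\in S':\Phi(z)\le-\sigma\text{ for every listed pair }(u,\Phi)\}.$$

**Lemma 3.5.** *Let Assumption 3.1 hold, and suppose that $Z(\sigma)=\emptyset$ for some $\sigma>0$. Then the stored data determine an $(\varepsilon,\sigma)$-solution. If $\gamma>0$, then also $\operatorname{diam}Z(0)\le2\sqrt{\sigma/\gamma}$.*

*Proof.* The list of pairs is nonempty because $S'\ne\emptyset$. By Lemma 2.3, some convex combination $(u,\Phi)$ of the listed pairs has $\Phi\ge-\sigma$ on $S'$. By (9), $u$ is an $(\varepsilon,\sigma)$-solution.

If $z,z'\in Z(0)$, then every listed function is at most $-\gamma\|z-z'\|^2/4$ at their midpoint. The midpoint lies in $S'$ but not in $Z(\sigma)$, so $\gamma\|z-z'\|^2<4\sigma$. ■

**Stage with level $\sigma>0$.** Put $r=\sqrt{\sigma/(8K)}$ and $r'=\min\{r,\ell\}$. If $Z(\sigma)$ is nonempty, fix $x^0\in Z(\sigma)$ and repeat the following round until $Z(\sigma)=\emptyset$.

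1. Set $x=P_{Z(\sigma)}(x^0)$, evaluate $\psi=g(x,\cdot)$, and set $Y=S'\cap B[x,r]$.
2. While $Y\ne\emptyset$, set $c=P_Y(x)$. Test $c$, unless it lies within distance $\ell$ of a point that has already passed.
   - If $c$ fails, intersect both $S'$ and $Y$ with $\{f(y,\cdot)\le0\}$, where $y$ comes from the test.
   - Otherwise, choose a minimizer $u$ of $\psi$ on $C\cap B[c,r']$, and intersect $Y$ with $\{\psi\le\psi(u)-Kr^2\}$.
3. If Step 2 produced any points $u$, take one with the least value of $\psi$. Evaluate $g$ there and add $(u,g_u)$ to the list.

The minimizers exist by weak compactness. Each of them lies within $2\ell$ of a point that has passed, so the new pair is admissible by Lemma 3.4. We also have:
$$\text{any two tested points are more than }\ell\text{ apart.}\tag{12}$$
Indeed, points within $\ell$ of a passed point are not tested, and points within $\ell$ of a failed point have been removed from $S'$.

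**Lemma 3.6.** *Let Assumption 3.1 hold. Suppose that $R\ge r$ and that $\operatorname{diam}Z(\sigma)\le R$ at the start of a stage. Then the stage ends after at most $32KR^2/\sigma$ evaluations of $g$ and at most $1+4R^2/\ell^2$ tests. If $r\le\ell$, every point tested in the stage belongs to the initial set $Z(\sigma)$.*

*Proof.* Each iteration of Step 2 removes $B[c,r']$ from $Y$. By Lemma 2.2, Step 2 has at most $1+(r/r')^2$ iterations.

We claim that $Z(\sigma)\cap B[x,r]=\emptyset$ at the end of the round. If no point $u$ was produced, then $S'\cap B[x,r]=Y=\emptyset$. Otherwise, let $u$ be the point of Step 3, and take $z\in S'\cap B[x,r]$. Since $Y$ is empty, $\psi(z)>\psi(u)-Kr^2$. Also $\|u-x\|\le2r$ and $\|u-z\|\le3r$. The (LC) of $g$ yields
$$g_u(z)\ge\psi(z)-\psi(u)-K\|x-u\|\|u-z\|>-7Kr^2>-\sigma,$$
which proves the claim. By Lemma 2.2 there are at most $2R^2/r^2=16KR^2/\sigma$ rounds, each with at most two evaluations of $g$.

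If $r>\ell$, a round contains at most $2r^2/\ell^2$ tests, so the stage contains at most $4R^2/\ell^2$.

If $r\le\ell$, the first iteration of Step 2 has $c=x$ and empties $Y$. The tested points are then projections of $x^0$ onto the decreasing sets $Z(\sigma)$. By (12) and Lemma 2.2, there are at most $1+R^2/\ell^2$ of them. ■

**Theorem 3.3.** *Let $a,b\ge1$. There is a deterministic method which, for every problem satisfying Assumption 3.1, returns an $(\varepsilon,\delta)$-solution after*
$$O\big(a\min\{a,b\}\big)\text{ evaluations of }f\qquad\text{and}\qquad O(\hat b)\text{ evaluations of }g.$$
*If $a,b\ge2^{13}$ and the dimension is unrestricted, both bounds are optimal up to absolute constants, even among randomized methods.*

*Proof.* Optimality follows from Theorem 3.1. For the upper bounds, we first describe a refinement procedure.

Suppose that $Z(\sigma_0)=\emptyset$, where $\delta<\sigma_0\le\gamma D^2$. In this situation $b=K/\gamma$. Run the stages with levels $\sigma_j=4^{-j}\sigma_0$ for $j=1,2,\dots$, ending with the first level that is at most $\delta$. By Lemma 3.5, this yields an $(\varepsilon,\delta)$-solution, and at the start of stage $j$,
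$$\operatorname{diam}Z(0)\le R_j:=4\sqrt{\sigma_j/\gamma}.$$
The number $R_j$ exceeds the radius $r$ of that stage, so Lemma 3.6 applies. Each stage uses at most $512b$ evaluations of $g$, and the total is $O(\hat b)$.

A stage with $R_j>\ell$ uses at most $5R_j^2/\ell^2$ tests. Once $R_j\le\ell$, the last assertion of Lemma 3.6 places all further tested points in one set of diameter at most $\ell$. By (12), there is at most one such point. Summing the geometric series, we find that refinement uses
$$O\Big(1+\frac{a^2\sigma_0}{\gamma D^2}\Big)\quad\text{evaluations of }f.\tag{13}$$

*Case 1: $b\ge a$.* Start with $S'=C$ and empty lists. Run one stage with $\sigma_0=\max\{\delta,\gamma D^2\}=KD^2/b$. By Lemma 3.6 with $R=D$, it uses $O(b)$ evaluations of $g$ and $O(a^2)$ evaluations of $f$. If $\sigma_0=\delta$, Lemma 3.5 gives the output. Otherwise apply refinement, which by (13) costs $O(a^2)$ further evaluations of $f$.

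*Case 2: $b<a$ and $\delta\ge\gamma D^2/a$.* Here $\hat b\le b(1+\ln a)\le ab$, so Theorem 3.2 suffices.

*Case 3: $b<a$ and $\delta<\gamma D^2/a$.* Apply Theorem 3.2 with $\sigma_0=\gamma D^2/a$ in place of $\delta$. The value of $b$ is unchanged, and $b(1+\ln a)\le\min\{\hat b,ab\}$. This step therefore costs $O(ab)$ evaluations of $f$ and $O(\hat b)$ evaluations of $g$. The resulting set and admissible pair satisfy $Z(\sigma_0)=\emptyset$. Refinement then costs $O(a)$ further evaluations of $f$ by (13). ■

**Remark 3.1.** For $\delta\ge\gamma D^2$, the optimal counts have orders $a\min\{a,b\}$ and $b$. Thus $g$ is the bifunction that can be evaluated less often when $b\ll a^2$. The opposite allocation, which is the one made in [4], is called for when $b\gg a^2$.

## 4. EXAMPLES

**Example 4.1 (all attainable exponents).** Fix $D,L,K$, take $\gamma=0$, and let $p_1,p_2>0$. Suppose that a total budget of $n$ evaluations is given in advance. We ask for
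$$\mathrm{Gap}_f\le O(n^{-p_1}),\qquad\mathrm{Gap}_g\le O(n^{-p_2}),$$
uniformly under Assumption 3.1 and in all dimensions. Take $a$ of order $n^{p_1}$ and $b$ of order $n^{p_2}$ in Theorem 3.3. These rates are attainable if and only if
$$p_2\le1\qquad\text{and}\qquad p_1+\min\{p_1,p_2\}\le1.$$
The pairs $(p,1-p)$ of [6] therefore cannot be improved in one exponent without a loss in the other when $p>1/2$. Every such pair with $p\le1/2$ is dominated by the attainable pair $(1/2,1)$. If both gaps must decay at the same rate, the best rate is $n^{-1/2}$.

**Example 4.2 (the algorithm REA1).** Identify $\mathbb R^2$ with the complex plane. Let $C$ be the unit disc, and set
$$f(x,y)=\langle\mathrm ix,y-x\rangle,\qquad g(x,y)=\langle x-1,y-x\rangle.$$
Assumption 3.1 holds with $D=2$ and $L=K=\gamma=1$, and $\mathrm{Gap}_f(x)=|x|$. The algorithm REA1 of [4] reads
$$\begin{cases}z^k=P_C\big(x^k-\lambda_k(\mathrm ix^k+\alpha_k(x^k-1))\big),\\ y^k=P_C\big(z^k-\lambda_k(\mathrm ix^k+\alpha_k(z^k-1))\big),\\ x^{k+1}=(1-\tau_k)x^k+\tau_ky^k.\end{cases}$$
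The hypotheses of [4, Theorem 3.3] imply $\lambda_k,\alpha_k\to0$, $\sum_k\lambda_k\alpha_k=\infty$ and $\inf_k\tau_k>0$.

Suppose that $|x^k|=o(\alpha_k)$. The projections are then eventually inactive, and
$$x^{k+1}-x^k=2\tau_k\lambda_k\alpha_k\big(1+o(1)\big).$$
The real part of $x^k$ tends to infinity, which is impossible. Hence $\limsup_k\mathrm{Gap}_f(x^k)/\alpha_k>0$.

For the power schedules of [4], we have $\alpha_k=(k+1)^{-q}$ with $q<1/2$, so the lower-level gap is not $O(k^{-1/2})$. On the class with these constants, Theorem 3.3 gives a lower-level gap $O(1/n)$ with $n$ evaluations, together with an exponentially small upper bound on the upper-level gap.

## 5. CONCLUSION

Under Assumption 3.1, in unrestricted dimension and for $a,b\ge2^{13}$, an $(\varepsilon,\delta)$-solution costs order $a\min\{a,b\}$ evaluations of the lower-level bifunction and order $\hat b$ evaluations of the upper-level one. The two orders can be attained together. The cost of the lower level is multiplied by the difficulty of the upper level until it saturates at $a^2$.

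These results count evaluations only. The cutting method stores earlier sections and solves convex problems built from them, and we do not claim that its arithmetic cost is optimal.
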